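\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hscale=0.7,centering]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sech}{sech}

\title{\textbf{Ordering Gaussian spatial autoregressions by their spatial association}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The spatial Bergsma measure $S_B$ is a proximity-weighted average of Bergsma's correlations between regions. In simulations with row-standardized proximity matrices, it has been seen to increase with the parameter $\theta$ of the Gaussian spatial autoregressive model. We ask whether it must. For $0<\theta<\theta'<1$, we prove that every pairwise correlation is at least as large at $\theta'$ as at $\theta$, for every row-standardized matrix, if and only if $\psi(\theta')\le\psi(\theta)$, where $\psi(\theta)=\theta^{-2}+\frac12(1-\theta)^{-2}$. Thus all pairwise correlations, and with them $S_B$, are nondecreasing up to $2^{1/3}/(1+2^{1/3})=0.5575\ldots$, and for the pairwise correlations this constant is best possible. We also find the exact constant when no weight exceeds $1/d$, for each positive integer $d$. For larger $\theta$, $S_B$ itself can decrease, even when it is computed with the matrix of the model. With suitable weights it does so between any two given values in $[0.74,1)$. With row-standardized adjacency matrices it can decrease on a tree, and on a suitable connected graph it passes between nearly $1$ and nearly $0$ any prescribed number of times. For the row-standardized adjacency matrix of a line or a torus, it increases on all of $[0,1)$.
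\end{abstract}

\noindent\textbf{Keywords:} Bergsma's correlation, spatial association measure, spatial autoregressive model, row-standardization, correlation inequality.\vskip5pt

\noindent\textbf{AMS Subject classification}: Primary 62H20; Secondary 62H11, 62M30, 60E15, 60J10.

\section{Introduction}\label{sec:intro}

A \textit{spatial autoregression} (SAR) expresses the value in each region as $\theta$ times a weighted average of the values nearby, plus noise. The model goes back to \cite{whittle}, and $\theta$ is commonly read as the strength of spatial dependence. This reading presumes that a larger $\theta$ makes the regions more strongly associated.

The correlations implied by the model have been examined by several authors. \cite{wall} found that they vary widely between pairs of neighbours, and that the ranking of the pairs changes with $\theta$. \cite{assuncao} analysed such effects through the neighbourhood graph, and \cite{sen} gave further examples. The work closest to ours is \cite{martellosio}, who wrote the covariances as sums over walks and studied row-standardization, graph distance and the ends of the parameter space. The walk expansion shows that every covariance is nondecreasing in $\theta\ge0$. But so is every variance, and this leaves the direction of the correlation undecided. A related question about heat kernels, asked by Peres, was answered negatively for vertex-transitive graphs by \cite{regev}, and positively for abelian Cayley graphs by \cite{price}.

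\cite{kbb} introduced the measure $S_B$, a weighted average of the correlations of \cite{bergsma}. In their simulations from Gaussian SAR and spatial moving average (SMA) models, its estimate rose steadily as $\theta$ went from $0$ to $0.9$. They attributed this to the row-standardization of the proximity matrix. Values of $S_B$ have since been compared across years and climatic regions by \cite{bb}. It is therefore natural to ask: \textit{does row-standardization force spatial association to increase with $\theta$, and if not, up to which value of $\theta$ does it?} That SAR correlations can behave oddly is well known from the works above. We are not aware of an earlier exact range of monotonicity valid for all matrices, or of a result on reversals of $S_B$.

In Section \ref{sec:methods} we give the background, and confirm the observation for the SMA model. In Section \ref{sec:mono} we determine all pairs $\theta<\theta'$ at which the pairwise SAR correlations are ordered for every row-standardized matrix. This gives the sharp constant $2^{1/3}/(1+2^{1/3})$, for Pearson's correlation as well as Bergsma's. We also show that scaling a symmetric matrix by its largest eigenvalue guarantees a longer range, and that on lines and tori $S_B$ increases throughout.

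In Section \ref{sec:reversal} we show that the reversals survive averaging over all regions, and that for adjacency matrices $S_B$ can sweep almost its whole range arbitrarily often. In Section \ref{sec:kerala} we apply the results to the simulation design of \cite{kbb}.

\section{Methods and Materials}\label{sec:methods}

\subsection{Proximity matrices and the $S_B$ measure}

Suppose there are $R\ge2$ regions. A \textbf{proximity matrix} $W=((w_{ij}))$ is a nonzero $R\times R$ matrix with nonnegative entries and zero diagonal. It is \textit{row-standardized} if every row sums to one. For an integer $d\ge1$, let $\mathcal W_d$ be the class of row-standardized proximity matrices, of any order, whose entries are at most $1/d$. Thus $\mathcal W_1$ contains all row-standardized proximity matrices.

We call $W$ \textit{reversible} if $W=D^{-1}A$, where $A=((a_{ij}))$ is a symmetric proximity matrix with a connected graph, and $D$ is the diagonal matrix of its row sums. If $A$ has entries $0$ and $1$, then $W$ is the \textit{row-standardized adjacency matrix} of this graph. All our counterexamples are reversible.

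For a distribution $F$ with finite variance, and $Z_1,Z_2$ i.i.d.\ $F$, let
\[
h_F(z_1,z_2)=-\tfrac12\,\mathbb E\big[|z_1-z_2|-|z_1-Z_2|-|Z_1-z_2|+|Z_1-Z_2|\big].
\]
If $(X,Y)$ has marginals $F_1,F_2$ and $(X',Y')$ is an independent copy, Bergsma's covariance and correlation are
\[
\kappa(X,Y)=\mathbb E\big[h_{F_1}(X,X')h_{F_2}(Y,Y')\big],\qquad
\rho(X,Y)=\frac{\kappa(X,Y)}{\sqrt{\kappa(X,X)\kappa(Y,Y)}}.
\]
This $\rho$ is the square of the distance correlation. By Theorem 7 of \cite{srb}, a bivariate normal pair with Pearson correlation $r$ has $\rho=f(r)$, where
\begin{equation}\label{eq:f}
f(r)=\frac{r\arcsin r+\sqrt{1-r^2}-r\arcsin(r/2)-\sqrt{4-r^2}+1}{1+\pi/3-\sqrt3}.
\end{equation}
The numerator has derivative $\arcsin r-\arcsin(r/2)$. Hence $f$ increases strictly from $f(0)=0$ to $f(1)=1$, and $f'\le4$ on $[0,1]$. These are the only properties of $f$ that we use.

\subsection{Two dependence models}

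Let $\epsilon$ be a vector of $R$ i.i.d.\ standard normal variables, and let $0\le\theta<1$. The two models are
\[
\text{SMA:}\quad X=(I+\theta W)\epsilon,\qquad\qquad \text{SAR:}\quad X=(I-\theta W)^{-1}\epsilon .
\]
In the SAR model, $W$ always has spectral radius at most one. Write $r_{ij}(\theta)\ge0$ for the Pearson correlation of $X_i$ and $X_j$, and $\rho_{ij}(\theta)=f(r_{ij}(\theta))$. The \textbf{spatial Bergsma measure}, computed with a proximity matrix $V$, is
\begin{equation}
S_B(\theta;V)=\frac{\sum_{i,j}v_{ij}\,\rho_{ij}(\theta)}{\sum_{i,j}v_{ij}}.
\end{equation}
We write $S_B(\theta)=S_B(\theta;W)$ when the measure uses the matrix of the model.

The SMA model is settled at once. With $s_i=\sum_kw_{ik}^2$, for $i\ne j$ and $\theta>0$,
\begin{equation}\label{eq:sma}
r_{ij}(\theta)=\frac{w_{ij}+w_{ji}+\theta\,(WW^\top)_{ij}}{\sqrt{(\theta^{-1}+\theta s_i)(\theta^{-1}+\theta s_j)}}.
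\end{equation}
If $W$ is row-standardized, then $s_i\le1$ and the denominator decreases on $(0,1)$. So every $\rho_{ij}$ is nondecreasing, and $S_B$ is strictly increasing. For the unstandardized adjacency matrix of a cycle with $R\ge4$, neighbours have $r_{ij}=2\theta/(1+2\theta^2)$, which decreases beyond $1/\sqrt2$. This bears out the remark of \cite{kbb} for the SMA model.

From now on we consider the SAR model. Let $G=(I-\theta W)^{-1}$, and let $g_i$ be its $i$th row. Vectors below are row vectors, $e_i$ is the $i$th unit vector, and $|\cdot|$ is the Euclidean norm. Then
\begin{equation}\label{eq:cos}
r_{ij}=\frac{\langle g_i,g_j\rangle}{|g_i|\,|g_j|},\qquad g_i=e_i+\theta\sum_kw_{ik}\,g_k .
\end{equation}
Each $r_{ij}$ is analytic on $[0,1)$. If $w_{ij}>0$, it vanishes at $0$ and is positive afterwards. Hence $S_B$ is \textit{strictly} increasing on any interval on which the $r_{ij}$ with $w_{ij}>0$ are all nondecreasing.

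\section{Monotonicity under the SAR model}\label{sec:mono}

Fix two regions $i\ne j$. Let $W_0$ be the restriction of $W$ to the other $R-2$ regions, and let $\mu_i,\mu_j$ be the restrictions of rows $i,j$ of $W$ to those regions. For $k\in\{i,j\}$ define
\begin{equation}\label{eq:N}
v_k=\mu_k(I-\theta W_0)^{-1},\qquad \alpha_k=e_k+\theta v_k,\qquad N_k^2=\frac{|\alpha_k|^2}{\theta^2}=\frac1{\theta^2}+|v_k|^2,
\end{equation}
where $v_k$ is extended by zeros at $i$ and $j$, and $N_k>0$. The next lemma reduces the problem to these two norms. Its first step is the usual last-exit decomposition of a Markov chain.

\begin{lemma}\label{lem:reduce}
Let $W$ be a proximity matrix with spectral radius at most one, and let $0<\theta<\theta'<1$. If $N_i(\theta')\le N_i(\theta)$ and $N_j(\theta')\le N_j(\theta)$, then $r_{ij}(\theta)\le r_{ij}(\theta')$.
\end{lemma}

\begin{proof}
Read the equation $g_i(I-\theta W)=e_i$ in the columns other than $i$ and $j$. It says that the restriction of $g_i$ to the other regions is $\theta(G_{ii}v_i+G_{ij}v_j)$. Therefore, with $P=G_{ij}/G_{ii}$ and $Q=G_{ji}/G_{jj}$,
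\begin{equation}\label{eq:exit}
g_i=G_{ii}(\alpha_i+P\alpha_j),\qquad g_j=G_{jj}(\alpha_j+Q\alpha_i).
\end{equation}
Now read the same equation in all columns other than $i$. If $W_{-i}$ is $W$ with region $i$ deleted, we get
\[
\frac P\theta=\sum_{k\ne i}w_{ik}\big[(I-\theta W_{-i})^{-1}\big]_{kj}.
\]
So $P/\theta$ is a power series with nonnegative coefficients. The same holds for $Q/\theta$ and for the entries of $v_i$ and $v_j$. Further, $PQ\ne1$ because $g_i$ and $g_j$ are linearly independent. Since $PQ=0$ at $\theta=0$, we have $PQ<1$ on $[0,1)$.

Define
\begin{equation}\label{eq:xyc}
x=\frac{(P/\theta)\,|\alpha_j|}{N_i},\qquad y=\frac{(Q/\theta)\,|\alpha_i|}{N_j},\qquad c=\frac{\langle v_i,v_j\rangle}{N_iN_j}.
\end{equation}
The unit vectors $\hat\alpha_k=\alpha_k/|\alpha_k|$ have inner product $c$. By \eqref{eq:exit}, $g_i$ and $g_j$ are positive multiples of $\hat\alpha_i+x\hat\alpha_j$ and $\hat\alpha_j+y\hat\alpha_i$. Computing their Gram determinant gives
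\begin{equation}\label{eq:gram}
1-r_{ij}^2=\frac{(1-xy)^2(1-c^2)}{(1+2cx+x^2)(1+2cy+y^2)}.
\end{equation}
The numerators in \eqref{eq:xyc} are nonnegative and nondecreasing. By hypothesis, each of $x,y,c$ is therefore at least as large at $\theta'$ as at $\theta$. Since $xy=PQ<1$, the right side of \eqref{eq:gram} is no larger at $\theta'$ than at $\theta$.
\end{proof}

\subsection{The exact range for row-standardized matrices}

Define
\begin{equation}
\psi_d(\theta)=\frac1{\theta^2}+\frac1{(d+1)(1-\theta)^2},\qquad
\theta_d^*=\frac{(d+1)^{1/3}}{1+(d+1)^{1/3}}.
\end{equation}
The function $\psi_d$ decreases strictly on $(0,\theta_d^*]$ and increases strictly on $[\theta_d^*,1)$. We can now state the main result.

\begin{theorem}\label{thm:main}
Consider the Gaussian SAR model. Let $d\ge1$ be an integer, and let $0<\theta<\theta'<1$.
\begin{enumerate}
\item[(a)] If $\psi_d(\theta')\le\psi_d(\theta)$, then $\rho_{ij}(\theta)\le\rho_{ij}(\theta')$ for every $W\in\mathcal W_d$ and all $i,j$. Hence $S_B(\theta;V)\le S_B(\theta';V)$ for every proximity matrix $V$.
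\item[(b)] If $\psi_d(\theta')>\psi_d(\theta)$, then there is a reversible $W\in\mathcal W_d$ with $\rho_{ij}(\theta')<\rho_{ij}(\theta)$ for two neighbours $i,j$, and with $S_B(\theta';V)<S_B(\theta;V)$ for some row-standardized $V$.
\end{enumerate}
In particular, $[0,\theta_d^*]$ is the largest subinterval of $[0,1)$ on which all the $\rho_{ij}$ are nondecreasing for all $W\in\mathcal W_d$. On it, $S_B$ is strictly increasing for all $W\in\mathcal W_d$.
\end{theorem}

\begin{proof}
(a) By Lemma \ref{lem:reduce} and symmetry, it is enough to show that $N_i^2-\psi_d$ is nonincreasing on $(0,1)$. Let a dot denote the derivative in $\theta$, and put
\[
p=(1-\theta)v_i,\qquad q=(1-\theta)^2\dot v_i .
\]
Since $v_i=\sum_{t\ge0}\theta^t\mu_iW_0^t$, both vectors are nonnegative with sum at most one. Also,
\begin{equation}\label{eq:deriv}
\frac{\partial}{\partial\theta}\big(N_i^2-\psi_d\big)=\frac2{(1-\theta)^3}\Big(\langle p,q\rangle-\frac1{d+1}\Big).
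\end{equation}
Differentiating $v_i(I-\theta W_0)=\mu_i$ gives $q=uW_0$, where $u=(1-\theta)p+\theta q$. The matrix $W_0$ has zero diagonal and entries at most $1/d$, so $q_k\le(1-u_k)/d$ for every $k$. With $\lambda=(d+\theta)/(d+1)\in(0,1)$, this reads
\[
\lambda q_k+(1-\lambda)p_k\le\frac1{d+1}.
\]
Consequently,
\begin{align*}
p_kq_k&\le p_kq_k+\lambda(1-\lambda)(p_k-q_k)^2\\
&=\big(\lambda q_k+(1-\lambda)p_k\big)\big(\lambda p_k+(1-\lambda)q_k\big)
\le\frac{\lambda p_k+(1-\lambda)q_k}{d+1}.
\end{align*}
Summing over $k$ gives $\langle p,q\rangle\le1/(d+1)$, and (a) follows from \eqref{eq:deriv}.

(b) Take a set $C$ of $d+1$ regions, a set $J$ of $n+1$ regions containing a marked region $j$, and $m$ further regions, which we call outer. Let $0<\delta<1/d$, $n\ge d$ and $L\ge1$. For each outer region $i$, put
\[
a_{ij}=\delta,\qquad a_{ik}=\frac{1-\delta}{d+1}\quad(k\in C).
\]
Give proximity $L$ to any two regions of $C$, and to any two regions of $J$. Extend symmetrically, and set all other proximities to zero. Then $W=D^{-1}A\in\mathcal W_d$.

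As $L\to\infty$, the weights from $C\cup J$ to the outer regions vanish. In the limit $g_j$ is supported on $J$, and by \eqref{eq:cos},
\begin{equation}\label{eq:trap}
g_i=e_i+\frac{\theta(1-\delta)}{1-\theta}\,u_C+\theta\delta\,g_j,
\end{equation}
where $u_C$ is the uniform probability vector on $C$. The limit of $r_{ij}$ does not depend on $m$. The entries of $g_j-e_j$ are nonnegative, are at most $\theta/(n(1-\theta))$, and sum to $\theta/(1-\theta)$. So $|g_j-e_j|\to0$ as $n\to\infty$, and
\[
\lim_{n\to\infty}\lim_{L\to\infty}r_{ij}^2
=\delta^2\Big[\frac1{\theta^2}+\frac{(1-\delta)^2}{(d+1)(1-\theta)^2}+\delta^2\Big]^{-1}.
\]
The bracket tends to $\psi_d(\theta)$ as $\delta\to0$. Hence we can fix $\delta$, and then $n$, so that $\lim_{L\to\infty}[\rho_{ij}(\theta)-\rho_{ij}(\theta')]=\gamma>0$.

Let $V$ be the row-standardized adjacency matrix of the star with centre $j$. Each outer row contributes $\rho_{ij}$ to $RS_B(\cdot\,;V)$, and each of the other $d+n+2$ rows contributes a number in $[0,1]$. Choose $m$ with $m\gamma>d+n+2$, and then $L$ large. This completes the proof.
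\end{proof}

For example, $\theta_1^*=0.5575\ldots$, $\theta_7^*=2/3$ and $\theta_{26}^*=3/4$. The class $\mathcal W_d$ contains the equally weighted $d$-nearest-neighbour matrices, and the row-standardized adjacency matrices of graphs with minimum degree at least $d$.

Consider the special case of adjacency matrices. Join a clique of $d+1$ regions containing $i$ to a clique of $n+1$ regions containing $j$ by the single edge $ij$. Then $c=0$ and
\[
N_i^2=\frac1{\theta^2}+\frac d{(d+1)^2(1-\theta+\theta/d)^2}.
\]
As $n\to\infty$, we have $P\to\theta/(d+1)$, $Q\to0$ and $|\alpha_j|\to1$. By \eqref{eq:gram}, $r_{ij}^2\to1/(1+(d+1)^2N_i^2)$. This limit decreases strictly once
\[
\frac1\theta<1-\frac1d+\Big(\frac{d-1}{(d+1)^2}\Big)^{1/3},
\]
which for $d=3$ means $\theta>6/7$. So the asymptotic value $1-\theta_d^*\sim d^{-1/3}$ cannot be improved for adjacency matrices either.

\subsection{Scaling by the largest eigenvalue}

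The usual alternative to row-standardization is to divide a symmetric proximity matrix by its largest eigenvalue. This guarantees a longer range than $[0,\theta_1^*]$. We do not claim that the constant $14/19=0.7368\ldots$ below is sharp.

\begin{theorem}\label{thm:sym}
Suppose that $W$ is a symmetric proximity matrix with largest eigenvalue at most one. Then in the Gaussian SAR model every $\rho_{ij}$ is nondecreasing on $[0,14/19]$.
\end{theorem}

\begin{proof}
Let $\lambda_k$ be the eigenvalues of $W_0$, and $m_k$ the coordinates of $\mu_i$ in an orthonormal eigenbasis. The matrix $I-W$, with region $j$ deleted, is positive semidefinite, and its $(i,i)$ entry is $1$. By the Schur complement criterion, $m_k=0$ when $\lambda_k=1$, and $\sum_{\lambda_k<1}m_k^2/(1-\lambda_k)\le1$.

For $0\le\lambda<1$ and $0<\theta\le14/19$, the inequality of arithmetic and geometric means gives
\[
\lambda(1-\lambda)=\frac\lambda2\cdot\frac{7(1-\lambda)}2\cdot\frac47\le\Big(\frac{19}{14}-\lambda\Big)^3\le\frac{(1-\theta\lambda)^3}{\theta^3}.
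\]
The inequality between the two ends is trivial for $\lambda<0$. Therefore
\[
\frac12\frac{\partial N_i^2}{\partial\theta}=-\frac1{\theta^3}+\sum_k\frac{m_k^2\lambda_k}{(1-\theta\lambda_k)^3}
\le\frac1{\theta^3}\Big(-1+\sum_{\lambda_k<1}\frac{m_k^2}{1-\lambda_k}\Big)\le0 .
\]
The same holds for $N_j$, and Lemma \ref{lem:reduce} applies.
\end{proof}

\subsection{Lines and tori}

For two standard arrangements no restriction on $\theta$ is needed. Part (b) below is a short consequence of Theorem 1.1 of \cite{price}. That theorem states that if $H_t$ is the heat kernel of a translation-invariant undirected weighted graph on a finite abelian group, then $H_t(i,j)/H_t(i,i)$ is nondecreasing in $t$.

\begin{theorem}\label{thm:line}
In the Gaussian SAR model, $S_B$ is strictly increasing on $[0,1)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $W$ is the row-standardized adjacency matrix of regions arranged in a line.
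\item[(b)] The regions form a finite abelian group, $W$ is symmetric and row-standardized, and $w_{ij}$ depends only on $i-j$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Label the regions $0,\ldots,n$, let $d_k\in\{1,2\}$ be their degrees, and write $1/\theta=\cosh\eta$ with $\eta>0$. Inverting the tridiagonal matrix in $G=(D-\theta A)^{-1}D$ shows that, up to a positive factor free of $i$ and $k$,
\[
G_{ik}=d_k\cosh\big(\eta\min(i,k)\big)\cosh\big(\eta(n-\max(i,k))\big).
\]
For $i\ge0$ define $p_i$ and $U_i>0$ by
\[
p_i=\frac{\cosh i\eta}{\cosh(i+1)\eta},\qquad
U_i^2=\frac{1+4\sum_{k=1}^i\cosh^2k\eta}{\cosh^2i\eta}
=\frac{2i+\sinh((2i+1)\eta)/\sinh\eta}{\cosh^2i\eta}.
\]
Fix neighbours $i,i+1$, and let $b=n-1-i$. The vectors $g_i$ and $g_{i+1}$ are proportional on $\{0,\ldots,i\}$, and also on $\{i+1,\ldots,n\}$. In the resulting orthonormal basis of their plane, they are positive multiples of $(U_i,\,p_bU_b)$ and $(p_iU_i,\,U_b)$. Hence $r=r_{i,i+1}$ satisfies
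\begin{equation}\label{eq:cot}
\frac r{\sqrt{1-r^2}}=\frac{U_b}{U_i\,(p_b^{-1}-p_i)}+\frac{U_i}{U_b\,(p_i^{-1}-p_b)}.
\end{equation}
We show that the first term is nonincreasing in $\eta$. The second then follows by symmetry.

The numerator $U_b$ is nonincreasing, since $\cosh k\eta/\cosh b\eta$ is so for $k\le b$. Next,
\[
p_b^{-1}-p_i=\sinh\eta\,\big[\tanh b\eta+\tanh(i+1)\eta\big].
\]
So it is enough that $U_i\sinh\eta$ be nondecreasing. This is clear for $i=0$. For $i\ge1$, with $z=i\eta$,
\begin{align*}
U_i^2\sinh^2\eta={}&\frac2i\Big(\frac{\sinh\eta}\eta\Big)^2\big(z^2\sech^2z+z\tanh z\big)\\
&+2\tanh z\,\sinh\eta\Big(\cosh\eta-\frac{\sinh\eta}\eta\Big)+(1+\tanh^2z)\sinh^2\eta .
\end{align*}
Every factor here is nonnegative and nondecreasing. Indeed, $\cosh\eta-\eta^{-1}\sinh\eta$ has nonnegative Taylor coefficients. The derivative of $z^2\sech^2z+z\tanh z$ is
\[
3z\sech^2z+(1-2z^2\sech^2z)\tanh z\ge0,
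\]
because $\cosh z\ge1+z^2/2\ge\sqrt2\,z$. Thus \eqref{eq:cot} is nonincreasing in $\eta$, and $r$ is nondecreasing in $\theta$.

(b) Let $H_t=e^{-t(I-W)}$ and $s=\theta^{-1}-1$. The covariance matrix is $G^2=\theta^{-2}\int_0^\infty te^{-st}H_t\,dt$, and its diagonal is constant. Hence $r_{ij}$ is the mean of $h(t)=H_t(i,j)/H_t(i,i)$ under the density proportional to $te^{-st}H_t(i,i)$. Its derivative in $s$ is minus the covariance of $t$ and $h(t)$ under this density. That covariance is nonnegative, since $h$ is nondecreasing by Price's theorem. So $r_{ij}$ is nondecreasing in $\theta$.
\end{proof}

\section{Reversals of $S_B$}\label{sec:reversal}

In Theorem \ref{thm:main}(b), the matrix $V$ was chosen to single out the decreasing correlations. In this section $V=W$, so the measure weights each pair exactly as the model does.

\subsection{Weighted proximities}

\begin{theorem}\label{thm:same}
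Suppose that $0<\theta<\theta'<1$ and $\psi_1(\theta')/\theta'^4>\psi_1(\theta)/\theta^4$. This holds whenever $0.74\le\theta<\theta'<1$. Then there is a reversible $W$ whose Gaussian SAR model has $S_B(\theta')<S_B(\theta)$.
\end{theorem}

\begin{proof}
Take $m$ outer regions, $n$ middle regions, a pair $C_k$ of regions for each middle region $k$, and a set $J$ of $n+1$ regions containing a marked region $j$. For $o$ outer, $k$ middle and $l\in C_k$, put
\[
a_{ok}=1,\qquad a_{kj}=L\delta,\qquad a_{kl}=L(1-\delta)/2,
\]
where $0<\delta<1$. Give proximity $L^2$ to the two regions of each $C_k$, and to any two regions of $J$. Extend symmetrically, and set all other proximities to zero. In the limit $L\to\infty$ we have, as in \eqref{eq:trap} and whatever the value of $m$,
\[
g_k=e_k+\frac{\theta(1-\delta)}{1-\theta}\,u_{C_k}+\theta\delta\,g_j,\qquad
g_o=e_o+\frac\theta n\sum_kg_k .
\]
The vectors $g_k-\theta\delta g_j$ are bounded and mutually orthogonal, and $|g_j-e_j|\to0$ as $n\to\infty$. So $|g_o-e_o-\theta^2\delta e_j|\to0$, and
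\[
\lim_{n\to\infty}\lim_{L\to\infty}r_{ok}^2
=\frac{\theta^4\delta^4}{1+\theta^4\delta^2}\Big[\frac1{\theta^2}+\frac{(1-\delta)^2}{2(1-\theta)^2}+\delta^2\Big]^{-1}.
\]
As $\delta\to0$, this is asymptotic to $\delta^4\theta^4/\psi_1(\theta)$. Fix $\delta$, and then $n$, so that $\lim_{L\to\infty}[\rho_{ok}(\theta)-\rho_{ok}(\theta')]=\gamma>0$. Each outer row contributes $\rho_{ok}$ to $RS_B$, and there are $4n+1$ other rows. Choose $m$ with $m\gamma>4n+1$, and then $L$ large.

Finally, the derivative of $\psi_1(\theta)/\theta^4$ has the sign of $\theta^2(3\theta-2)-6(1-\theta)^3$. This expression is positive at $0.74$ and increases from there on.
\end{proof}

\subsection{Adjacency matrices}

The decrease just obtained is small, and it uses very unequal weights. We now show that adjacency matrices allow decreases of nearly the full range of $S_B$. We need a standard fact about grounded electrical networks; see \cite{doyle} for the background.

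\begin{lemma}\label{lem:network}
Let $\mathcal L$ be the Laplacian of a fixed finite connected graph. Let $\Lambda$ run through a sequence of positive diagonal matrices whose entries $\Lambda_b$ converge in $[0,\infty]$, not all to zero. Put $\Gamma=(\Lambda+\mathcal L)^{-1}$ and $Z=\{b:\Lambda_b\to\infty\}$.
\begin{enumerate}
\item[(a)] The matrix $\Gamma\Lambda$ is stochastic, and $\Gamma$ converges. The limit vanishes in the rows and columns of $Z$. On the complement of $Z$ it is the inverse of the corresponding block of $\lim\Lambda+\mathcal L$.
\item[(b)] If $\Lambda_b\to0$ for all $b\notin Z$, then row $a$ of $\Gamma\Lambda$ converges to the law of the first point of $Z$ visited by simple random walk from $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Eventually $\Lambda+\mathcal L$ dominates a fixed positive definite matrix, so $\Gamma$ is bounded. The off-diagonal entries of $\Lambda+\mathcal L$ are nonpositive, so $\Gamma$ is nonnegative. Since $\mathcal L$ has zero row sums, $\Gamma\Lambda$ has unit row sums. In particular $\Gamma_{ab}\le1/\Lambda_b\to0$ for $b\in Z$. The equation $(\Lambda+\mathcal L)\Gamma=I$ now identifies every subsequential limit, which proves (a).

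For (b), $F=\Gamma\Lambda$ satisfies $\Lambda(F-I)+\mathcal LF=0$. So any subsequential limit of $F$ agrees with $I$ in the rows of $Z$, and its columns are harmonic off $Z$. These conditions characterize the hitting probabilities.
\end{proof}

\begin{theorem}\label{thm:osc}
For every $n\ge1$ and $\varepsilon>0$, there are a connected simple graph and values $0<\theta_1<\cdots<\theta_n<1$ such that the Gaussian SAR model with the row-standardized adjacency matrix satisfies
\[
S_B(\theta_\ell)>1-\varepsilon\ \ \text{for odd }\ell,\qquad S_B(\theta_\ell)<\varepsilon\ \ \text{for even }\ell .
\]
\end{theorem}

\begin{proof}
Almost all regions will have $K$ neighbours. At odd stages these neighbours will be driven by the noise of one common clique, and at even stages by the noise of $K$ separate cliques.

\textit{The graph.} Fix $K\ge2$, put $q=2n+2$, and let the integer $M$ tend to infinity. The regions are divided into the following classes:
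\begin{itemize}
\item cliques $H_1,\ldots,H_K$, each of size $M^q$;
\item at each odd level $\ell\le n$, one clique $C_\ell$ of size $m_\ell=M^{q+\ell}$;
\item at each even level $\ell\le n$, cliques $C_{\ell,1},\ldots,C_{\ell,K}$, each of size $m_\ell=M^{q+\ell}$;
\item a class $O$ of size $E=M^{q+n+1}$, with no internal edges.
\end{itemize}
We link $H_k$ to $O$, to every $C_\ell$, and to every $C_{\ell,k}$. To link $H_k$ to a class of size $m$, split both into $M^qm/E$ equal blocks, and join corresponding blocks completely. Each link has $E$ edges, and each region of $O$ has exactly one neighbour in each $H_k$. Let $\mathcal L$ be the Laplacian of the graph whose vertices are the classes and whose edges are the links. It does not depend on $M$.

Write $|b|$ for the size of a class $b$, and $\mathrm{vol}_b$ for the sum of its degrees. Since $E/M^{2q}\to0$, a region in a clique has a vanishing fraction of its neighbours outside that clique. Thus $\mathrm{vol}_b\sim|b|^2$ for cliques, while $\mathrm{vol}_O=KE$.

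\textit{Averaging over classes.} Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each class. All regions of a class have the same number of neighbours in any given class. Hence $A$, $D$ and $W$ commute with $\Pi$.

Let $\nu$ have zero sum on every class. If $\nu$ is supported on one clique, then on that clique $\nu W$ equals $-\nu$ divided by the common degree. Outside the clique it has $\ell^1$ norm $o(1)\|\nu\|_1$. So $\|\nu W\|_1\le\|\nu\|_1/2$ for large $M$. If $\nu$ is supported on $O$, then $\nu W$ is supported on cliques and has zero class sums. Since $W$ does not increase the $\ell^1$ norm, splitting a general $\nu$ by classes gives $\|\nu W^2\|_1\le\|\nu\|_1/2$. Therefore, for all $i$ and $\theta$,
\begin{equation}\label{eq:rem}
|g_i-g_i\Pi|\le\sum_{t\ge0}\|e_i(I-\Pi)W^t\|_1\le8 .
\end{equation}

\textit{The dominant level.} Define $\theta_\ell$ by $(1-\theta_\ell)/\theta_\ell=E/m_\ell^2$. These values increase with $\ell$. Fix $\ell$, take $\theta=\theta_\ell$, and put $\Lambda_b=\mathrm{vol}_b/m_\ell^2$. Then $\Lambda_b$ tends to $\infty$ above level $\ell$, to $1$ at level $\ell$, and to $0$ on all other classes. Let $\Gamma$ be as in Lemma \ref{lem:network}, with limit $\Gamma^*$.

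The transition matrix between classes induced by $W$ is $B=I-E\,\mathrm{diag}(\mathrm{vol})^{-1}\mathcal L$. Hence $(1-\theta)(I-\theta B)^{-1}=\Gamma\Lambda$. Put $\sigma=(1-\theta)\sqrt{m_\ell}$. For a region $i$ in class $a$, the coordinate of $\sigma g_i\Pi$ along the normalized indicator of class $b$ is then
\begin{equation}\label{eq:coord}
\Gamma_{ab}\,\Lambda_b\sqrt{m_\ell/|b|}.
\end{equation}
If $|b|>m_\ell$, this tends to zero because $\Gamma_{ab}\Lambda_b\le1$. If $|b|<m_\ell$, it tends to zero because $\Gamma$ is bounded and $\Lambda_b\sim(|b|/m_\ell)^2$. At level $\ell$ it tends to $\Gamma^*_{ab}$. Moreover $\sigma\le E/m_\ell^{3/2}=M^{-3\ell/2}$, so the remainder \eqref{eq:rem} is negligible.

The classes that are not above level $\ell$ form a connected graph, so $\Gamma^*$ is strictly positive on them. Thus the correlation of a region of $O$ with a region of $H_j$ converges, uniformly in the two regions, to the cosine of the angle between
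\[
(\Gamma^*_{O,b})_{b\text{ at level }\ell}\qquad\text{and}\qquad(\Gamma^*_{H_j,b})_{b\text{ at level }\ell}.
\]
For odd $\ell$ there is only one coordinate, and the cosine is $1$.

Let $\ell$ be even. By symmetry the first vector has $K$ equal coordinates. For the second, put $\phi_k=\Gamma^*_{H_j,H_k}$, and let $\bar\phi$ be the mean of $\phi_1,\ldots,\phi_K$. By Lemma \ref{lem:network}(a), $\Gamma^*_{H_j,\,\cdot}$ equals $\bar\phi$ on $O$ and on the odd levels below $\ell$. It equals $\phi_k$ on the $k$th clique of each even level below $\ell$, $\phi_k/2$ on $C_{\ell,k}$, and $0$ above level $\ell$. The equation at $H_k$ is therefore
\[
\beta(\phi_k-\bar\phi)+\gamma\phi_k=1_{\{k=j\}},\qquad \beta=1+\frac\ell2,\quad \gamma=n-\ell+\frac12 .
\]
It gives $\bar\phi=1/(\gamma K)$ and $\phi_j\ge1/(\beta+\gamma)$. So the cosine is
\[
\frac{\sqrt K\,\bar\phi}{|\phi|}\le\frac{\beta+\gamma}{\gamma\sqrt K}\le\frac{n+3}{\sqrt K}.
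\]

The fraction of regions that lie in $O$ tends to one, and their rows of $W$ put all their weight on $H_1\cup\cdots\cup H_K$. Choose $K>(n+3)^2$ with $f((n+3)/\sqrt K)<\varepsilon$, and then $M$ large. This completes the proof.
\end{proof}

\subsection{Trees}

The graphs above are far from planar. A reversal also occurs on a tree, and hence for the contiguity matrix of a planar map. The decrease exhibited here is only of order $1/R$.

\begin{theorem}\label{thm:tree}
There are a finite tree and values $0<\theta<\theta'<1$ such that the Gaussian SAR model with the row-standardized adjacency matrix has $S_B(\theta')<S_B(\theta)$.
\end{theorem}

\begin{proof}
Start with a path on the regions $1,2,3,4,5$. Attach $K$ regions to region $1$ and $K$ regions to region $5$, and call them the left and right ends. These $2K+5$ regions form the core, with Laplacian $\mathcal L$ and degrees $d_b$. Attach $L_b$ leaves to each core region $b$, where
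\[
L_3=0,\qquad L_1=L_2=L_5=M,\qquad L_4=M^5,\qquad L_b=M^7\ \text{at the ends}.
\]
Let $\theta=1-M^{-4}$ and $\theta'=1-M^{-6}$, and let $M\to\infty$ with $K$ fixed. Note that $R=O(M^7)$.

Take the parameter to be $t\in\{\theta,\theta'\}$. Eliminating the leaves from $D-tA$ gives the Schur complement $t(\Lambda+\mathcal L)$, where $t\Lambda_b=(1-t^2)L_b+(1-t)d_b$. Put $\Gamma=(\Lambda+\mathcal L)^{-1}$. For core regions $i,b$ and a leaf $v$ attached to $b$,
\[
G_{ib}=\Gamma_{ib}(L_b+d_b)/t,\qquad G_{iv}=\Gamma_{ib}.
\]
Every $\Lambda_b$ tends to $0$ or $\infty$. The set $Z$ of Lemma \ref{lem:network} consists of the ends and region $4$ when $t=\theta$, and of the ends alone when $t=\theta'$. We have $(1-t^2)G_{ib}=\Gamma_{ib}\Lambda_b+o(1)$. The leaves contribute $O(R(1-t)^2)=o(1)$ to the squared norm of $(1-t^2)g_i$. By Lemma \ref{lem:network}(b), $(1-t^2)g_i$ converges in norm to the hitting law of $Z$ for simple random walk on the core from $i$.

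Now consider
\begin{equation}\label{eq:deficit}
R\big(1-S_B(t)\big)=\sum_{i,k}w_{ik}\big(1-\rho_{ik}(t)\big).
\end{equation}
All its terms are nonnegative, and $1-\rho_{ik}\le4(1-r_{ik}^2)$ since $f'\le4$.

First let $t=\theta$. A leaf $v$ attached to $b$ has $g_v=e_v+\theta g_b$, so
\[
1-r_{vb}^2\le|g_v|^{-2}\le(\theta|g_b|)^{-2}=O(M^{-8}).
\]
The terms of \eqref{eq:deficit} that involve a leaf therefore sum to $O(1/M)$. The weights from core regions other than $3$ to core regions are also $O(1/M)$. Only row $3$ remains. The hitting laws from $2$, $3$ and $4$ give mass at least $1/3$ to region $4$, and spread the rest evenly over the left ends. The angle between any two of them is at most $\arctan(2/\sqrt K)$. Hence
\[
\limsup_{M\to\infty}R\big(1-S_B(\theta)\big)\le16/K .
\]

Now let $t=\theta'$. The hitting laws are uniform within the left ends and within the right ends. From regions $2$, $3$ and $4$, the left ends receive mass $\pi_K$, $1/2$ and $1-\pi_K$, where $\pi_K=(3K+1)/(4K+2)$. As $K\to\infty$, we have $\pi_K\to3/4$, and the common limit of $r_{32}$ and $r_{34}$ tends to $2/\sqrt5$. Keeping only row $3$ in \eqref{eq:deficit},
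\[
\liminf_{K\to\infty}\liminf_{M\to\infty}R\big(1-S_B(\theta')\big)\ge1-f(2/\sqrt5)>0 .
\]
Choosing $K$ large, and then $M$ large, completes the proof.
\end{proof}

\section{Application to the Kerala design}\label{sec:kerala}

\cite{kbb} used three row-standardized matrices for the $14$ districts of Kerala, based on lag-1 adjacency, inverse distance and a linear arrangement. Their nonzero values of $\theta$ are listed in Table \ref{tab:psi}.

\begin{table}[ht]
\caption{\label{tab:psi} The function $\psi_1$ at the simulated values of $\theta$}
\begin{center}
\begin{tabular}{l|c|c|c|c|c}
\hline
$\theta$ & 0.1 & 0.25 & 0.5 & 0.75 & 0.9\\ \hline
$\psi_1(\theta)$ & 100.62 & 16.89 & 6.00 & 9.78 & 51.23\\ \hline
\end{tabular}
\end{center}
\end{table}

By Equation \eqref{eq:sma}, the population measure increases over the whole grid under the SMA model, for all three matrices. Under the SAR model, Theorem \ref{thm:line} gives the same conclusion for the linear arrangement. Theorem \ref{thm:main} gives it up to $\theta=0.5$ for every row-standardized matrix.

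The last two steps of the grid depend on the matrix. By Theorem \ref{thm:main}, the pairs of grid values between which a pairwise correlation can decrease, for some row-standardized matrix, are exactly
\[
(0.25,\,0.9),\qquad(0.5,\,0.75),\qquad(0.5,\,0.9),\qquad(0.75,\,0.9).
\]
By Theorem \ref{thm:same}, there is also a reversible matrix with $S_B(0.9)<S_B(0.75)$. So the increase seen at the last step cannot be explained by row-standardization alone.

\section{Discussion}

In the Gaussian SAR model, row-standardization orders all pairwise correlations on $[0,\theta_1^*]$ and on no longer interval. On that interval, for a given $W$, the value of $S_B$ determines $\theta$. Over $[0,1)$, Theorem \ref{thm:osc} and continuity show that one value of $S_B$ can correspond to arbitrarily many values of $\theta$. The reversals are a feature of the simultaneous model. For reversible $W$, the conditional autoregression with covariance $(D-\theta A)^{-1}$ has squared correlation $PQ$, in the notation of Lemma \ref{lem:reduce}, and this is nondecreasing on $[0,1)$.

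Normality enters only through Equation \eqref{eq:f}. The conclusions for the Pearson correlations hold for any uncorrelated errors with equal variances. We have proved nothing about Bergsma's correlation under non-normal errors. Our counterexamples are constructed for the purpose, and they do not indicate how often reversals occur on real maps.

The constant $\theta_1^*$ is sharp for pairwise correlations, and for $S_B(\cdot\,;V)$ with $V$ unrestricted. We have not found the sharp constant under the constraint $V=W$. Theorems \ref{thm:main} and \ref{thm:same} place it between $\theta_1^*$ and $0.74$. The sharp constant in Theorem \ref{thm:sym} also remains open, as does the largest possible decrease of $S_B$ for a planar contiguity matrix.

\end{document}
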